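# Positive-only compression and the generality threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper firstly determines which logic programs are identified in the limit by maximising Muggleton's positive-only compression, secondly extends the answer to other generality penalties and to sampled estimates of generality, and thirdly measures the resulting errors. Examples are drawn independently from a fixed distribution with full support, the target has generality strictly between 0 and 1, and programs are encoded with asymptotically no waste. With exact generalities, an infinite target is identified with probability one if its generality is at most $1/2$, and with probability zero otherwise. When generality is estimated from as many random instances as there are examples, the threshold falls to about $0.308$. Both values come from a single critical slope. It also shows that, with exact generalities, the Bayesian penalty is the steepest which identifies every target. On large uniform instance spaces, a target above the threshold loses a constant fraction of its instances, and this fraction is calculated exactly.

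**Keywords:** Learning, logic programming, positive data, information compression, identification in the limit.

## 1 Introduction

Positive examples never refute an over-general hypothesis, so a learner without negative examples must penalise generality in some other way. In the paper which introduced Progol, Muggleton [13, Section 4.2] proposed scoring a hypothesis $H$ which entails $m$ positive examples by

$$f_m(H)=2^{-|H|}\,(1-g(H))^m. \tag{1}$$

Here $|H|$ is the length of $H$ in bits, and the *generality* $g(H)$ is the probability that $H$ entails a random instance. Maximising (1) is the same as maximising his *positive-only compression*. He suggested estimating $g(H)$ from a random sample, and later replaced $1-g(H)$ by the Bayesian factor $1/g(H)$ [14].

Theorem 8 of [13] concerns the eventual defeat of each fixed false hypothesis. A footnote warns that this gives no guarantee against all false hypotheses together. It does not seem to have been asked which targets the maximiser of (1) actually converges to. We answer this in the setting of Section 2, where the negative results assume an efficient code for programs. The main results are as follows.

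1. With exact generalities, (1) identifies an infinite target $T$ if and only if $g(T)\le 1/2$.
2. With $m/r$ random instances for estimating generality, the threshold becomes the root $g_r$ of $(1-g)\ln(1+r/g)=r$.
3. For any smooth decreasing penalty, success or failure depends on whether its logarithmic slope at $g(T)$ is below or above an explicit critical value.
4. Above that value the learner errs infinitely often on every infinite target. If the distribution is computable and has a polynomial tail on the target, it errs at every sufficiently late stage.
5. On large uniform instance spaces, the maximiser of (1) with exact generalities retains a part of the target whose probability tends to $\min(g(T),1/2)$.

Section 2 fixes the setting and reviews earlier results. The critical slope is established in Section 3 and applied to particular penalties in Section 4. Section 5 deals with the size of the errors, and Section 6 with the cases left open. The probabilistic facts we use are collected in Appendix A.

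## 2 Statistical setting for positive-only learning

### 2.1 Teacher and learner

The instances form an infinite decidable set $X$ of ground atoms. $G$ is a probability distribution on $X$ with $G(x)>0$ for all $x$. The hypotheses form a countable set $\mathcal H$ of definite programs whose lengths satisfy

$$\sum_{H\in\mathcal H}2^{-|H|}\le 1 .$$

In set operations a hypothesis stands for the set of instances it entails. Thus $g(H)=G(H)$, and an *infinite* target is one which entails infinitely many instances. The target $T\in\mathcal H$ is a shortest program for its set of instances. We write $g=g(T)$ and assume $0<g<1$.

The teacher draws instances independently from $G$ and passes on those in $T$. The examples $e_1,e_2,\ldots$ therefore have distribution $G(\cdot\mid T)$. This is the teacher described at the start of [13, Section 4.2]. (The statement of Theorem 8 there makes $G$ vanish outside $T$, which would force $g=1$.) A hypothesis is *consistent* at stage $m$ if it entails $e_1,\ldots,e_m$.

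**Definition 1 Penalty and slope.** *A penalty is a continuous, strictly decreasing function $\phi:(0,1]\to[0,\infty)$ which is continuously differentiable on $(0,1)$. Its slope at $h\in(0,1)$ is $\kappa(h)=-\phi'(h)/\phi(h)$.*

**Definition 2 Score.** *Fix a sampling ratio $r\ge0$. If $r=0$, generalities are exact and $\hat g_m(S)=G(S)$ for each $S\subseteq X$. If $r>0$, let $u_1,u_2,\ldots$ be independent draws from $G$, independent of the examples. Put $s=s(m)=\lceil m/r\rceil$, let $N_m(S)$ count those of $u_1,\ldots,u_s$ which lie in $S$, and put*

$$\hat g_m(S)=\frac{N_m(S)+1}{s+2}.$$

*The score $f_m(H)$ is $2^{-|H|}\phi(\hat g_m(H))^m$ if $H$ is consistent at stage $m$, and 0 otherwise.*

Positive-only compression is the case $\phi(h)=1-h$. The Laplace correction serves only to keep the estimate inside $(0,1)$.

**Definition 3 Identification.** *$T$ is identified if, for all sufficiently large $m$, every $H$ entailing a different set of instances has $f_m(H)<f_m(T)$. The learner errs at stage $m$ if some $H$ has $f_m(H)>f_m(T)$.*

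Since $T$ is a shortest program for its instances, at an erring stage every hypothesis of maximal score is false.

### 2.2 Codes

Our positive results hold for any lengths satisfying the inequality above. The negative results need the hypothesis language to be able to express exceptions.

**Definition 4 Efficient code.** *Let $\lambda\ge1$. The code is $\lambda$-efficient if the following holds for every uniformly recursively enumerable family of sets $S_\sigma\subseteq X$, indexed by binary strings. For each $\sigma$, of length $\ell$, some $H\in\mathcal H$ entails exactly $S_\sigma$ and has*

$$|H|\le\lambda\ell+O(\log(\ell+2)).$$

*The implied constant may depend on the family. A 1-efficient code is called efficient.*

**Remark 5 Existence of efficient codes.** *Definite programs are Turing-complete [16]. So for each such family there is a program $P$ for which $P\cup\{data(\sigma)\leftarrow\}$ entails exactly $S_\sigma$. An efficient code is obtained by writing a program in any prefix code and following it with a self-delimiting string, which is read as a data clause. A plain symbol count at $b$ bits per symbol, in the style of [13], is $b$-efficient, since $\sigma$ can be written with one function symbol per bit.*

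### 2.3 Earlier results

Gold's impossibility theorem [4] concerns arbitrary presentations of the positive data. Horning [8], Angluin [1], and Vitányi and Chater [19] showed that random presentation permits identification in various settings. Our question is whether a particular scoring rule achieves it.

The penalty $\phi(h)=1/h$ is known in cognitive science as the size principle [17]. Muggleton [14] bounded its expected error for targets drawn from a prior. Related scores appear in [12] and, recently, in [15]. With exact generalities this penalty gives the two-part description length of the examples, so identification follows from the theorem of Barron and Cover [2]. That is the closest earlier result, and Section 3.1 adapts the martingale argument for it (see also [9]).

Several failures of description length methods are known. Grünwald and Langford [5] and Zhu and Srebro [20] construct unfavourable priors and distributions for classification with errors in the labels. Leike and Hutter [11] construct a class of measures on which the minimiser oscillates. In contrast, Theorem 10 below is noise-free, and holds for every efficient code, every distribution and every infinite target. Its nearest relative in spirit is the borderline penalty of Hannan and Quinn [6] for autoregressive order selection.

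## 3 The critical slope

Suppose $r=0$, and consider removing from $T$ an unseen instance of probability $\delta$. Such an instance stays unseen with probability about $e^{-m\delta/g}$, so naming one costs about $m\delta/g$ nats. The reward for removing it is about $\kappa(g)m\delta$ nats. This suggests comparing $\kappa(g)$ with $1/g$. Sampling lowers this critical value, because the learner can select exceptions which happen to be over-represented among the $u_i$.

**Definition 6 Critical slope.** *For $0<h<1$,*

$$\kappa_0(h)=\frac1h,\qquad \kappa_r(h)=\frac1r\ln\Big(1+\frac rh\Big)\quad(r>0).$$

### 3.1 Shallow penalties

Fix $t>0$. For $D\subseteq T$ with $\delta=G(D)<g$, let $I_m(D)$ be 1 if none of $e_1,\ldots,e_m$ lies in $D$, and 0 otherwise. Define

$$M_m(D)=\frac{I_m(D)}{(1-\delta/g)^m}\cdot\frac{e^{tN_m(D)}}{(1+\delta(e^t-1))^{s(m)}},$$

omitting the second factor when $r=0$. Each new draw contributes an independent factor of mean 1. Hence $M_m(D)$ is a non-negative martingale of mean 1.

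**Lemma 7 Simultaneous elimination.** *With probability one,*

$$\sum_{H:\ 0<G(T\setminus H)<g}2^{-|H|}M_m(T\setminus H)\longrightarrow0 .$$

**Proof.** Let $\epsilon>0$. Split off finitely many terms so that the remaining weights $2^{-|H|}$ total at most $\epsilon^2$. Each of the finitely many terms almost surely becomes 0 and stays 0, since some example eventually falls in $T\setminus H$. The remaining sum is a non-negative martingale of mean at most $\epsilon^2$. By Fact 20 it exceeds $\epsilon$ at some stage with probability at most $\epsilon$. So the limit superior is at most $\epsilon$ with probability at least $1-\epsilon$, and $\epsilon$ was arbitrary. □

**Theorem 8 Identification below the critical slope.** *$T$ is identified with probability one in each of the following cases.*

1. *$\kappa(g)<\kappa_r(g)$.*
2. *$r=0$ and $h\phi(h)\le g\phi(g)$ for all $h$ in some interval $[g-\eta,g]$, $\eta>0$.*
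3. *$T$ is finite.*

**Proof.** First consider hypotheses $H\supsetneq T$. They have $\hat g_m(H)\ge\hat g_m(T)$, so they lose to $T$ whenever $|H|>|T|$. Only finitely many have $|H|\le|T|$. For each of these $\hat g_m(H)\to g(H)>g$ almost surely, so $f_m(H)/f_m(T)\to0$.

It remains to consider consistent $H$ for which $D=T\setminus H$ is non-empty. Write $\delta=G(D)$. In case 3 there is eventually no such $H$. In the other cases we show that almost surely, from some stage on, all such $H$ have $\delta<g$ and

$$\left(\frac{\phi(\hat g_m(H))}{\phi(\hat g_m(T))}\right)^m\le M_m(D). \tag{2}$$

This gives $f_m(H)/f_m(T)\le 2^{|T|}2^{-|H|}M_m(D)$, and Lemma 7 finishes the proof.

In case 1 choose $\kappa'$ with $\kappa(g)<\kappa'<\kappa_r(g)$. Then choose $\eta>0$ such that $[g-2\eta,g+\eta]\subset(0,1)$ and $\kappa(h)\le\kappa'$ on this interval. In case 2 use the given $\eta$.

Take a finite non-empty $F\subseteq T$ with $G(T\setminus F)<\eta$. Almost surely, from some stage on, every element of $F$ has appeared as an example, $|\hat g_m(T)-g|<\eta$, and (if $r>0$) $N_m(T\setminus F)<\eta(s+2)$. Every consistent $H$ then has $D\subseteq T\setminus F$, so $\delta<\min(\eta,g)$.

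Suppose $r=0$. Then $g(H)\ge g-\delta$. In case 2 the left side of (2) is at most $(g/(g-\delta))^m=M_m(D)$. In case 1 it is at most $e^{\kappa'm\delta}\le e^{m\delta/g}\le M_m(D)$.

Suppose $r>0$, and take $t=\kappa'r$. Since $\hat g_m(H)\ge\hat g_m(T)-N_m(D)/(s+2)$, the left side of (2) is at most

$$\exp\big(\kappa'mN_m(D)/(s+2)\big)\le e^{tN_m(D)} .$$

The choice of $\kappa'$ gives $e^t-1<r/g$. Hence $s(e^t-1)\le m/g$ from some stage on, and this stage does not depend on $D$. Therefore

$$(1-\delta/g)^m(1+\delta(e^t-1))^s\le\exp\big(\delta(s(e^t-1)-m/g)\big)\le1 .$$

So $e^{tN_m(D)}\le M_m(D)$, which proves (2). □

### 3.2 Steep penalties

Put $\rho=1+r/g$. For $D\subseteq T$ with $\delta=G(D)$, let $A(m,D)$ be the event that none of $e_1,\ldots,e_m$ lies in $D$ and, if $r>0$, that $N_m(D)\ge\lceil\rho s\delta\rceil$.

**Lemma 9 Frequency and reward of an exception.** *Fix $0<c<1$. Consider any sequence of triples $(n,m,D)$ along which $n\to\infty$, $\delta\to0$ and*

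$$m\delta\rho\,\kappa_r(g)\sim c\ln n. \tag{3}$$

*Then $P(A(m,D))\ge n^{-c-o(1)}$. Moreover, if $\hat g_m(T)\to g$, then whenever $A(m,D)$ occurs,*

$$\left(\frac{\phi(\hat g_m(T\setminus D))}{\phi(\hat g_m(T))}\right)^m\ge n^{\,c\kappa(g)/\kappa_r(g)-o(1)} .$$

**Proof.** The examples avoid $D$ with probability $(1-\delta/g)^m=\exp(-(1+o(1))m\delta/g)$. For $r=0$ this is the first claim.

For $r>0$ put $\mu=s\delta$ and $k=\lceil\rho\mu\rceil$. Then $\mu\to\infty$ and $k/s\to0$. Using $\binom sk\ge(s-k)^k/k!$ and Stirling's formula,

$$P(N_m(D)=k)=\binom sk\delta^k(1-\delta)^{s-k}\ge\exp\big(-\mu(\rho\ln\rho-\rho+1)-o(\mu)\big).$$

Also $m\delta/g\sim\mu(\rho-1)$. The two samples are independent, so

$$-\ln P(A(m,D))\le(1+o(1))\,\mu\rho\ln\rho .$$

Since $\mu\rho\ln\rho\sim m\delta\rho\kappa_r(g)$, the first claim follows from (3).

For either kind of $r$, the event $A(m,D)$ gives $\hat g_m(T\setminus D)\le\hat g_m(T)-d$, where $d\sim\rho\delta$. Here $d=\delta$ if $r=0$, and $d=k/(s+2)$ otherwise. Apply the mean value theorem to $\ln\phi$ between $\hat g_m(T)-d$ and $\hat g_m(T)$, both of which tend to $g$. As $\phi$ is decreasing, the logarithm of the displayed ratio is at least $(\kappa(g)-o(1))m\rho\delta$. Now use (3). □

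**Theorem 10 Failure above the critical slope.** *Let the code be $\lambda$-efficient, let $T$ be infinite and let $\kappa(g)>\lambda\kappa_r(g)$. Then with probability one the learner errs at infinitely many stages.*

**Proof.** Choose $c$ with $\lambda\kappa_r(g)/\kappa(g)<c<1$. Since $T$ is a definite program, its instances have a computable enumeration $y_1,y_2,\ldots$ without repetition. The sets $T\setminus\{y_n\}$ are uniformly recursively enumerable. They therefore have programs $H_n$ with $|H_n|\le(\lambda+o(1))\log_2n$.

The probabilities $\delta_n=G(y_n)$ are summable and so tend to 0. For $n\ge2$ put

$$m_n=\left\lceil\frac{c\ln n}{\delta_n\rho\kappa_r(g)}\right\rceil,\qquad A_n=A(m_n,\{y_n\}).$$

Then (3) holds, and Lemma 9 gives $\sum_nP(A_n)=\infty$. By Fact 21, for every $n_0$ the probability that no $A_n$ with $n\ge n_0$ occurs is 0. So almost surely infinitely many $A_n$ occur, and almost surely $\hat g_m(T)\to g$.

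When $A_n$ occurs, $H_n$ is consistent at stage $m_n$, and

$$\frac{f_{m_n}(H_n)}{f_{m_n}(T)}\ge n^{\,c\kappa(g)/\kappa_r(g)-\lambda-o(1)} .$$

This exceeds 1 for large $n$. As $m_n\to\infty$, there are infinitely many erring stages. □

No computability of $G$ is needed here, and each winning rival is just the target with one instance removed. The erring stages found in this way might be sparse. When rare instances are plentiful, however, the failure becomes permanent.

**Theorem 11 Permanent failure.** *Add to the assumptions of Theorem 10 that $G$ is computable and has a polynomial tail on $T$. This means that for some $\alpha<1$ and all large $m$,*

$$G(\{x\in T:G(x)\le1/m\})\ge m^{-\alpha}.$$

*Then with probability one the learner errs at all but finitely many stages.*

**Proof.** Choose $c$ as before, and choose $0<\beta<1-\alpha$. Given a large $m$, put $n=\lceil m^\beta\rceil$. Let $v=2^{-b}$ be the power of 2 with $2/m\le v<4/m$, and put

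$$a=\left\lceil\frac{c\ln n}{mv\rho\kappa_r(g)}\right\rceil .$$

Then $a=\Theta(\ln m)$ and $b=O(\ln m)$.

We build disjoint finite *cells* $D_1,D_2,\ldots$ using only $a$ and $b$. Run through the enumeration of $T$, and for each $y$ compute a rational $q(y)$ with $G(y)\le q(y)\le(1+1/a)G(y)$. Skip $y$ if $q(y)>v$. Otherwise add $y$ to the current cell, and close that cell once its $q$-values total at least $av$.

Each closed cell has $q$-total in $[av,(a+1)v)$. Its probability is therefore asymptotic to $av$, uniformly over cells, and (3) holds. No instance with $G(y)\le1/m$ is skipped, and

$$n(a+1)v=O(m^{\beta-1}\ln m)<m^{-\alpha}.$$

Hence at least $n$ cells are closed.

For $i\le n$, the set $T\setminus D_i$ can be enumerated from $(a,b,i)$. This triple takes $\log_2n+O(\ln\ln m)$ bits, so the set has a program of length at most $(\lambda+o(1))\log_2n$. By Lemma 9 and Fact 21, the probability that none of $A(m,D_1),\ldots,A(m,D_n)$ occurs is at most $\exp(-n^{1-c-o(1)})$. This is summable over $m$. So almost surely one of these events occurs at every large stage. The corresponding program beats $T$, as in Theorem 10. □

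## 4 Thresholds for particular penalties

### 4.1 Positive-only compression

The penalty $1-h$ has slope $1/(1-h)$.

**Corollary 12 The threshold one half.** *Let the code be efficient, $r=0$ and $\phi(h)=1-h$. If $g\le1/2$ or $T$ is finite, then $T$ is identified with probability one. Otherwise $T$ is identified with probability zero.*

**Proof.** The function $h(1-h)$ increases on $[0,1/2]$, so the first claim follows from cases 2 and 3 of Theorem 8. If $g>1/2$ then $1/(1-g)>1/g$, and Theorem 10 applies. □

For a $\lambda$-efficient code the same theorems give identification when $g\le1/2$, and failure for infinite targets when $g>\lambda/(1+\lambda)$. Thus a wasteful code such as a symbol count can move the threshold, but some targets still fail.

**Corollary 13 The sampled threshold.** *Let the code be efficient, $r>0$ and $\phi(h)=1-h$. Let $g_r$ be the unique root in $(0,1)$ of $(1-h)\ln(1+r/h)=r$. An infinite target is identified with probability one if $g<g_r$, and with probability zero if $g>g_r$.*

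**Proof.** The left side of the equation decreases strictly from $\infty$ to 0. It exceeds $r$ exactly when $1/(1-h)<\kappa_r(h)$. Apply Theorems 8 and 10. □

We put $g_0=1/2$. Figure 1 gives some values of $g_r$.

| Random instances per example | exact | 10 | 1 | 1/2 | 1/10 |
|---|---|---|---|---|---|
| Threshold $g_r$ | 0.5 | 0.476 | 0.308 | 0.187 | 0.00045 |

Figure 1: The generality threshold for positive-only compression.

**Example 14 A concept and its complement.** *Let the instances be the atoms $p(w)$, where $w$ is a list of 0s and 1s. Give each list of length $L$ probability $2^{-2L-1}$. Use an efficient code and the penalty $1-h$. The concept*

$$p([0|W])\leftarrow$$

*has generality $1/4$. It is identified almost surely for $r=0$ and for $r=1$, but not for $r=2$. Its complement*

$$p([\,])\leftarrow\qquad\qquad p([1|W])\leftarrow$$

*has generality $3/4$. Its instances of probability at most $1/m$ have total probability of order $m^{-1/2}$. By Theorem 11 this two-clause concept is almost surely rejected at every sufficiently late stage, even with exact generalities.*

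### 4.2 Penalties which identify every target

**Corollary 15 The steepest sound penalty.** *Let the code be efficient.*

1. *For $r=0$, a penalty identifies every target almost surely under every $G$ if and only if $h\phi(h)$ is non-decreasing on $(0,1)$. Equivalently, $\kappa(h)\le1/h$ throughout.*
2. *For each $r>0$, the penalty $1/h$ identifies each infinite target with probability zero.*
3. *For each $r>0$, the penalty $1/(h+r)$ identifies every target with probability one.*

**Proof.** The derivative of $h\phi(h)$ is $\phi(h)(1-h\kappa(h))$. If it is never negative, case 2 of Theorem 8 applies to every target. If it is negative at $h$, take an infinite decidable proper subset of $X$ as the target. Choose $G$ giving this set probability $h$, and apply Theorem 10.

For the other two parts, put $x=r/g$ in $x/(1+x)<\ln(1+x)<x$. This gives $1/(g+r)<\kappa_r(g)<1/g$. Apply Theorems 8 and 10. □

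So the Bayesian penalty is exactly critical at every generality, and has no margin for the noise in a sample of linear size. Part 3 gives a simple repair. Up to rounding and the Laplace correction, $\hat g_m(H)+r$ is $(N_m(H)+m)/s$. It therefore suffices to count the positive examples among the random instances when estimating generality. This part holds for any code.

## 5 The size of the errors

Failure to identify need not imply a large error. We now show that the same thresholds govern the error on finite samples. Throughout this section $\phi(h)=1-h$, and $G$ need not have full support.

### 5.1 Below the threshold

The first result uses the usual Occam argument. The *error* of $H$ is the probability under $G$ of the symmetric difference of $H$ and $T$.

**Theorem 16 Error bound.** *Let $r=0$, $g\le1/2$ and $0<\eta<1$, and put $\tau=(|T|\ln2+\ln(1/\eta))/m$. With probability at least $1-\eta$, every $H$ with $f_m(H)\ge f_m(T)$ has error at most $\sqrt\tau+\tau$. If $g<1/2$, its error is also at most $\tau/(1-2g)$.*

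**Proof.** Write $a=G(H\cap T)$ and $\delta=g-a$. The hypothesis $H$ is consistent with probability $(a/g)^m$. So the sum of $2^{-|H|}(g/a)^m$ over consistent $H$ has expectation at most 1. By Markov's inequality, with probability at least $1-\eta$ every consistent $H$ satisfies

$$2^{-|H|}\le(a/g)^m/\eta. \tag{4}$$

If also $f_m(H)\ge f_m(T)$, then

$$a(1-g(H))\ge g(1-g)e^{-\tau}\ge g(1-g)(1-\tau).$$

Since $a\le g$, this gives $g(H)-g\le\tau$. Since $g(H)\ge a$, it also gives

$$\delta(1-2g)+\delta^2\le g(1-g)\tau .$$

The error is $2\delta+g(H)-g\le2\delta+\tau$. Substituting $\delta\le\sqrt\tau/2$ gives the first bound, and substituting $\delta\le g(1-g)\tau/(1-2g)$ gives the second. □

### 5.2 Above the threshold

On a large instance space the learner can remove a large unseen part of the target without listing it. The device is random covering, as used in algorithmic rate-distortion theory [18].

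**Lemma 17 Covering.** *Suppose an algorithm takes a fixed number of natural numbers, each at most $m^{O(1)}$, and outputs the following.*

- *A finite family $\Omega$ of finite sets of instances, with a rational probability distribution on $\Omega$.*
- *At most $\exp(m^{O(1)})$ subfamilies of $\Omega$, called requests, each of probability at least $p\ge\exp(-m^{O(1)})$.*

*Under an efficient code, every request contains a set which has a program of length at most $\log_2(1/p)+O(\log m)$.*

**Proof.** Let there be $R$ requests. A list of $\lceil(1+\ln R)/p\rceil$ independent draws from $\Omega$ misses some request with probability at most $1/e$. So some list of that length meets every request. Exhaustive search finds the first shortest list which does so. Each of its entries is determined by the inputs and a position in the list, and Definition 4 gives the bound. □

**Theorem 18 The limiting hypothesis.** *Fix an efficient code, $r\ge0$ and a rational $g\in(0,1)$. For each large $m$ choose $n$ with $m^3\le n\le m^4$ and $gn$ an integer. Let $G$ be uniform on the first $n$ instances in a fixed computable enumeration of $X$, and let $T$ consist of the first $gn$. Let $H_m$ be any hypothesis of maximal score after $m$ examples, and put $h^*=\min(g,g_r)$. Then, in probability,*

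$$G(H_m\cap T)\longrightarrow g\,\frac{h^*+r}{g+r}.$$

*In particular, for $r=0$ the limit is $\min(g,1/2)$.*

**Proof.** Define

$$\Psi(h)=\begin{cases}\ln h&\text{if }r=0,\\ \big((h+r)\ln(h+r)-h\ln h\big)/r&\text{if }r>0,\end{cases}\qquad \Phi(h)=\Psi(h)+\ln(1-h).$$

Then $\Phi'(h)=\kappa_r(h)-1/(1-h)$, which is strictly decreasing and vanishes at $g_r$. So $h^*$ is the unique maximiser of $\Phi$ among values at most $g$. We bound the scores from above, and then exhibit a hypothesis attaining the bound.

*Case $r=0$.* Apply (4) with $\eta=1/m$. With probability tending to 1, every consistent $H$ with $a=G(H\cap T)$ has

$$\tfrac1m\ln f_m(H)\le\Phi(a)-\Psi(g)+o(1).$$

Now let $\Omega$ consist of the subsets of $T$ of size $K=\lceil h^*n\rceil$, with the uniform distribution. For each $m$-tuple of elements of $T$, form the request consisting of the sets which contain it. Each request has probability at least

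$$\big((K-m)/(gn)\big)^m=(h^*/g)^me^{-o(m)} .$$

Lemma 17 gives a consistent hypothesis with $\frac1m\ln f_m\ge\Phi(h^*)-\Psi(g)-o(1)$. Hence the maximiser has $\Phi(a)\ge\Phi(h^*)-o(1)$. Since $a\le g$, it follows that $a\to h^*$.

*Case $r>0$.* Put $N=N_m(T)$. With probability tending to 1, all $m+s$ draws are distinct and $N/s=g+o(1)$. For $0\le j\le N$ put

$$q_j=\frac{j+m}{N+m},\qquad Q_j=\binom{j+m}m\Big/\binom{N+m}m .$$

Let $b_j(\theta)$ be the probability of $j+m$ successes in $N+m$ independent trials with success probability $\theta$. Expanding the binomial coefficients gives

$$\binom Nj\theta^{j+m}(1-\theta)^{N-j}=Q_j\,b_j(\theta). \tag{5}$$

By Stirling's formula, $\frac1m\ln Q_j=\Psi(j/s)-\Psi(g)+o(1)$ uniformly in $j$.

For a hypothesis $H$, put $\theta=G(H\cap T)/g$. Given $N$, expression (5) is the probability that $H$ is consistent and has $N_m(H\cap T)=j$. By Fact 22, $b_j(\theta)\le\exp(-2m(\theta-q_j)^2)$. Taking $j=N_m(H\cap T)$ for each $H$, the sum of

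$$2^{-|H|}\exp\big(2m(\theta-q_j)^2\big)/Q_j$$

over consistent $H$ therefore has conditional expectation at most $N+1$. With probability at least $1-1/m$ it is at most $m(N+1)$. Since $\hat g_m(H)\ge(j+1)/(s+2)$, every consistent $H$ then has

$$\tfrac1m\ln f_m(H)\le\Phi(j/s)-\Psi(g)-2(\theta-q_j)^2+o(1). \tag{6}$$

For the lower bound take $j^*=\min(N,\lceil h^*s\rceil)$. Let $\Omega$ consist of all subsets of $T$, with each instance included independently with probability $q_{j^*}$. For each sequence of $m+N$ distinct elements of $T$, form the request consisting of the sets which contain the first $m$ and exactly $j^*$ of the others. By (5) and Fact 22, each request has probability at least $Q_{j^*}/(N+m+1)$. Lemma 17 gives a consistent subset of $T$ with estimated generality $(j^*+1)/(s+2)$ and with

$$\tfrac1m\ln f_m\ge\Phi(h^*)-\Psi(g)-o(1).$$

Compare this with (6), noting that $j/s\le g+o(1)$. The maximiser must have $j/s\to h^*$ and $\theta-q_j\to0$. Hence $\theta\to(h^*+r)/(g+r)$. □

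**Example 19 A target covering nine tenths of the instances.** *In Theorem 18 let $g=0.9$. The target is an initial segment and takes only $O(\log m)$ bits to describe. Yet with exact generalities the best-scoring hypothesis rejects, in the limit, $4/9$ of the positive instances.*

## 6 Conclusion

Under an efficient code, positive-only compression has a preferred generality. This is $1/2$ with exact generalities and $g_r$ with sampled ones. Targets below it are identified, and infinite targets above it are not, because rare exceptions earn more than they cost to name. On large uniform instance spaces with exact generalities, the learner cuts a target down until just half of the space remains. The critical slope behind these results applies to every smooth decreasing penalty. It singles out the Bayesian penalty as the extreme choice for exact generalities, and shows how to adjust that penalty for a sample of linear size.

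Three matters remain open. For $r>0$ the boundary case $\kappa(g)=\kappa_r(g)$ is not decided. For codes which are only $\lambda$-efficient, slopes between $\kappa_r(g)$ and $\lambda\kappa_r(g)$ are not decided. Lastly, the results concern the global maximiser of the score, which need not be computable over all definite programs. They do not say how closely a clause-by-clause search such as Progol's follows it.

## References

[1] D. Angluin. Identifying languages from stochastic examples. Technical Report YALEU/DCS/RR-614, Yale University, 1988.

[2] A.R. Barron and T.M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

[3] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13(2):99–124, 1998.

[4] E.M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

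[5] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149, 2007.

[6] E.J. Hannan and B.G. Quinn. The determination of the order of an autoregression. *Journal of the Royal Statistical Society B*, 41(2):190–195, 1979.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] J.J. Horning. *A study of grammatical inference*. PhD thesis, Stanford University, 1969.

[9] M. Hutter. Discrete MDL predicts in total variation. arXiv:0909.4588, 2009.

[10] K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Annals of Statistics*, 11(1):286–295, 1983.

[11] J. Leike and M. Hutter. Indefinitely oscillating martingales. arXiv:1408.3169, 2014.

[12] E. McCreath and A. Sharma. ILP with noise and fixed example size: a Bayesian approach. In *IJCAI-97*, 1997.

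[13] S. Muggleton. Inverse entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[14] S. Muggleton. Learning from positive data. In *Inductive Logic Programming (ILP-96)*, volume 1314 of *Lecture Notes in Artificial Intelligence*, pages 358–376. Springer-Verlag, 1997.

[15] R. Sharma, S. Dumančić, R.D. King, and A. Cropper. Learning logical rules using minimum message length. arXiv:2508.06230, 2025.

[16] S.-Å. Tärnlund. Horn clause computability. *BIT*, 17:215–226, 1977.

[17] J.B. Tenenbaum and T.L. Griffiths. Generalization, similarity, and Bayesian inference. *Behavioral and Brain Sciences*, 24:629–640, 2001.

[18] N.K. Vereshchagin and P.M.B. Vitányi. Rate distortion and denoising of individual data using Kolmogorov complexity. *IEEE Transactions on Information Theory*, 56(7):3438–3454, 2010.

[19] P.M.B. Vitányi and N. Chater. Identification of probabilities. *Journal of Mathematical Psychology*, 76:13–24, 2017.

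[20] X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.

# Appendix

## A Facts from probability

**Fact 20 Ville's inequality.** *If $Z_m$ is a non-negative martingale and $z>0$, then $P(\sup_mZ_m>z)\le E[Z_0]/z$.*

**Fact 21 Negative dependence.** *Let $D_1,\ldots,D_n$ be disjoint subsets of $T$, let $m_1,\ldots,m_n$ be any stages, and let $A_i=A(m_i,D_i)$. Then*

$$P(\text{no }A_i\text{ occurs})\le\prod_i(1-P(A_i))\le\exp\Big(-\sum_iP(A_i)\Big).$$

**Proof.** We use the following properties of negative association [3, 10].

- A family of 0–1 variables of which at most one is non-zero is negatively associated.
- Negative association is preserved by negating a whole family, by taking unions of independent families, and by applying non-decreasing functions to disjoint subfamilies.
- Negatively associated variables satisfy $P(Y_i\le0\text{ for all }i)\le\prod_iP(Y_i\le0)$.

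For each draw $e_l$ take the family $(-\mathbf 1[e_l\in D_i])_i$, and for each draw $u_l$ take the family $(\mathbf 1[u_l\in D_i])_i$. Their union is negatively associated. The indicator of $A_i$ is a non-decreasing function of the variables with index $i$. These indicators are therefore negatively associated, and the last property gives the claim. □

**Fact 22 Binomial estimates.** *Consider $L$ independent trials with success probability $\theta$. The probability of exactly $k$ successes is at most $\exp(-2L(\theta-k/L)^2)$ [7]. If $\theta=k/L$ then $k$ is a most likely value, so this probability is at least $1/(L+1)$.*
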